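\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\oracle}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Utility}{\mathbf{U}}
\newcommand{\eps}{\varepsilon}

\title{When do backrunners quote near the oracle price?\\
  \large A short proof for laminated batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
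  In Macpherson's laminated batch model, market orders alternate with arbitrage
  orders on a decentralised exchange. The main theorem about this model concerns a
  continuously differentiable price curve of negative slope, subject to a boundedness
  condition. If orders are small, or arbitrageurs seldom hold consecutive slots, then
  on a suitable action space each arbitrageur's first-order condition has a unique
  solution. This solution is a dominant strategy, and its price tends to the oracle
  price in either limit.

  We give a short elementary proof. Grouping a player's slots into runs shows that no
  optimal quote can differ from the oracle price by more than a measure of sandwiched
  price impact per run. This bound replaces the continuation of a root in the original
  argument. It also gives explicit thresholds, and under the uniform boundedness used
  in that argument it lets us fix the action interval in advance. Along the way we
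  correct a conditioning error and the range of validity of the `zeta function'
  approximation.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A trader who sends a market order to a small exchange relies on arbitrageurs to have
left its price close to that of the wider market. An arbitrageur who may also trade
immediately after that order has a reason to leave the price somewhere else.
Macpherson \cite{Mac} modelled this conflict and identified two limits in which it
disappears. The purpose of this note is to reach his conclusion more directly.

\subsection{Counting runs of slots}

\paragraph{Laminated batches}
A batch contains $K$ market orders of random signed sizes $r_1,\ldots,r_K$. Arbitrage
slots $0,\ldots,K$ are placed around them, so that order $k$ lies between slots $k-1$
and $k$. A random map $\alpha$ allocates the slots to arbitrageurs. Each arbitrageur
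names one target price for the batch, moves the exchange to that price in every slot
he receives, and hedges on a reference market at the oracle price $p_\oracle$.

\paragraph{Runs}
Split a player's slots into maximal runs of consecutive indices. The first slot of a
run inherits a market state that the player did not choose, so in that slot a biased
quote is purely a cost. Every later slot of the run undoes a single market order,
which the player has sandwiched. In such a slot the marginal gain from a bias is, up
to sign, the price impact of that order. An interior optimum balances the two effects:
\[
  \text{quote}-p_\oracle
  =\frac{\text{expected total price impact of sandwiched orders}}
        {\text{expected number of runs}}.
\]
The right side is small when sandwiches are rare or orders are small. Our proof makes
this observation precise.

\subsection{Results}

Write $\phi$ for the marginal price as a function of the exchange's reserves, and
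$x_\oracle$ for a reserve level with $\phi(x_\oracle)=p_\oracle$. The allocation
weights of player $i$ are $a_{i,k}=\Prob[\alpha(k)=i]$ and
$b_{i,k}=\Prob[\alpha(k-1)=i\mid\alpha(k)=i]$. The following is the main theorem of
\cite{Mac} (Theorems 1.3 and 2.17 there), in a somewhat stronger form.

\begin{theorem}[Dominant quotes and their limits, \ref{main}]\label{intro-main}
  Let the action space be a compact interval $A$ with $x_\oracle$ in its interior. Let
  $\phi$ be continuous, non-increasing, and bounded on a fixed interval $J$ containing
  $A$ and all $A+r_k$. Consider a player $i$ who has a positive chance of receiving a
  slot.
  \begin{enumerate}
    \item A dominant strategy exists. For a given market and action space, the set of
      dominant strategies is determined by $p_\oracle$, the weights $a_{i,k},b_{i,k}$,
      and the law of each $r_k$ given that $i$ sandwiches it.
    \item All dominant quotes tend to $p_\oracle$ as $\max_k b_{i,k}\to0$. They also do
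      so, for fixed weights, as all $r_k\to0$ in probability.
    \item Suppose also that $\phi$ is $C^1$, with $\phi'$ negative on $A$ and bounded on
      $J$. Sufficiently near either limit, the first-order condition has exactly one
      solution in $A$, and this is the unique dominant strategy.
  \end{enumerate}
\end{theorem}

The hypotheses used in the proof in \cite{Mac} imply all of these for a suitable $A$
(\S\ref{interpretation}). A weaker boundedness hypothesis also appears in \cite{Mac},
and \S\ref{unbounded} recovers the original statement under that one too.

\begin{remark}[Two corrections]
  When the allocation is independent of the orders, the conditional laws in part 1 are
  the marginal laws of the $r_k$, and we get the assertion of \cite{Mac} as written.
  For dependent allocations that assertion is false (Example~\ref{conditioning}), and
  part 1 is its corrected form.

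  The separate zeta function estimate \cite[Theorem 2.23]{Mac}, stated there without
  proof, is also false on part of its stated range (Example~\ref{zeta-false}). We prove
  it on a smaller range (Corollary~\ref{zeta}). It plays no role in the main theorem.
\end{remark}

\subsection{Related work}

\paragraph{The original proof}
The model, the theorem, the first-order condition, and the observation that this
condition does not involve the other players' actions are all due to Macpherson. His
proof \cite[\S2.5]{Mac} is the only earlier one we know. It expands the payoff into
conditional expectations, slot by slot, and differentiates. It then makes two appeals
to continuity, both only sketched. The first continues a root away from the locus
$\{b=0\}\cup\{r=0\}$ in a parameter space of random variables. The second finds a
neighbourhood of that root, reaching back to $x_\oracle$, on which the root is optimal.

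We never construct or track a root. We take a maximiser, which exists by compactness,
and read off its distance from the oracle price from the sign of one derivative.
Existence and convergence therefore need no second-order information, and existence
needs no smallness. The slope of $\phi$ enters once, through the mean value theorem, to
give uniqueness. Controlling a maximiser by the Lipschitz size of a perturbation of the
objective is a standard device in optimisation; see \cite[Chapter 4]{BS}. We use no
result from that theory. What we add is the grouping into runs, which puts the payoff
in a form where the device takes one line.

\paragraph{Sandwiching under uncertainty}
Gogol, Schneider, Gorzny and Tessone \cite{GSGT} study sandwiches whose two legs land
in the right order only with some probability. Lin, Li and Lai \cite{LLL} determine how
much information about an order's size makes a sandwich profitable on a fee-free
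constant product market. Mazorra, Schlegel and Mamageishvili \cite{MSM} treat
probabilistic backrunning as a timing game. These papers concern different games from
the one considered here.

\subsection{Future directions}

Our small-order limit uses the continuity of $\phi$, so price curves with jumps would
need another argument. We also leave aside the per-slot pricing, limit orders and
repeated batches discussed in \cite[\S3]{Mac}.

\section{Model}

\subsection{Markets}

\begin{definition}
  A \emph{market} is a continuous non-increasing function $\phi:U\to(0,\infty)$ on an
  open interval $U\subseteq(0,\infty)$ of reserve levels. Fix $x_\oracle\in U$ and put
  $p_\oracle=\phi(x_\oracle)$. The \emph{opportunity cost} is
  \[
    C(x)=\int_{x_\oracle}^{x}\bigl(p_\oracle-\phi(y)\bigr)\,dy,
    \qquad\text{so that}\qquad C'=p_\oracle-\phi .
  \]
\end{definition}

Moving the reserves from $x$ to $y$ and hedging at $p_\oracle$ earns $C(x)-C(y)$.

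\subsection{Game}\label{game}

The random data are an initial reserve level $s_0\in U$, real orders $r_1,\ldots,r_K$,
and an allocation $\alpha:\{0,\ldots,K\}\to\{1,\ldots,N\}$. They may be dependent. Set
$r_0=0$ and $\alpha(-1)=0$. Each player $i\in\{1,\ldots,N\}$ chooses a target
$s_i\in A$, thereby quoting the price $\phi(s_i)$, and receives
\begin{equation}\label{utility}
  \Utility_i=\sum_{k:\,\alpha(k)=i}\bigl[C(s_{\alpha(k-1)}+r_k)-C(s_i)\bigr].
\end{equation}
As in \cite{Mac}, these payoffs are assumed integrable. An action is \emph{dominant} if
it maximises $\E\Utility_i$ over $A$ whatever the other players choose. We put
$b_{i,k}=0$ when $a_{i,k}=0$, and we ignore players who almost surely receive no slot.

We take $A=[\ell,u]$ with $\ell<x_\oracle<u$. We assume that $\phi$ is bounded on an
interval $J\subseteq U$ which contains $A$ and, almost surely, every $A+r_k$. The
objects $\phi$, $x_\oracle$, $K$, $A$ and $J$ stay fixed when we take limits.

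\begin{definition}
  The game is \emph{regular} if $\phi$ is $C^1$ and $\phi'$ is negative on $A$ and
  bounded on $J$.
\end{definition}

\subsection{Interpretation}\label{interpretation}

We check that regularity asks for nothing beyond what the original proof uses. There
$\phi$ is $C^1$ with $\phi'<0$ \cite[equation (3)]{Mac}, the game is defined for all
actions $s$ near $x_\oracle$, say for $|s-x_\oracle|\le2\delta$, and $C(s+r_k)$ is at
most a constant $B$ for $k=0,\ldots,K$ \cite[\S2.5]{Mac}. Put
\[
  A=[x_\oracle-\delta,\,x_\oracle+\delta],\qquad
  J=\{y:\ [y-\delta,y+\delta]\subseteq U,\ C(y)\le B\}.
\]
Then $J$ contains $A$ and every $A+r_k$. It is a bounded interval, because $C$ is
convex with a strict minimum, and it stays away from the ends of $U$. Its closure is
thus a compact subset of $U$, on which $\phi$ and $\phi'$ are bounded. So the game on
$A$ is regular.

\subsection{Solution}

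Fix a player $i$. Let $S=\{k:\alpha(k-1)=\alpha(k)=i\}$ be the random set of orders he
sandwiches. Each of his slots either lies in $S$ or starts a run, so his expected
number of runs is
\[
  \rho=\sum_{k=0}^K a_{i,k}(1-b_{i,k}).
\]
This is positive, since his first slot always starts a run.

Differentiate the $k$th summand of \eqref{utility} in $s=s_i$. The result is
$\phi(s)-p_\oracle$ if $k$ starts a run, and $\phi(s)-\phi(s+r_k)$ if $k\in S$. These
derivatives are uniformly bounded, so we may take expectations:
\begin{equation}\label{runs}
  \E\Utility_i'(s)=\rho\,\bigl(\phi(s)-p_\oracle-G(s)\bigr),\qquad
  G(s)=\frac1\rho\,\E\sum_{k\in S}\bigl(\phi(s+r_k)-\phi(s)\bigr).
\end{equation}
Thus $G$ is the sandwiched price impact per run. To measure it, for $f$ continuous on
$U$ and bounded on $J$, set
\[
  \omega_f(r)=\max_{s\in A}|f(s+r)-f(s)|,\qquad
  \eps(f)=\frac1\rho\,\E\sum_{k\in S}\omega_f(r_k).
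\]
In particular $|G|\le\eps(\phi)$ on $A$.

\begin{theorem}\label{main}
  In the game of \S\ref{game}, the following hold.
  \begin{enumerate}
    \item[(a)] Player $i$ has a dominant strategy. Given $\phi$ and $A$, the set of
      these depends only on $p_\oracle$, the weights $a_{i,k},b_{i,k}$, and the law of
      each $r_k$ given $k\in S$.
    \item[(b)] Every dominant strategy $s^*$ satisfies
      $|\phi(s^*)-p_\oracle|\le\eps(\phi)$.
    \item[(c)] Suppose that the game is regular and that
      \begin{equation}\label{small}
        \eps(\phi)<\min\{\phi(\ell)-p_\oracle,\ p_\oracle-\phi(u)\},\qquad
        \eps(\phi')<\min_A|\phi'|.
      \end{equation}
      Then $\E\Utility_i'(s)=0$ has exactly one solution in $A$, and it is the unique
      dominant strategy.
    \item[(d)] Each $\eps(f)$ tends to $0$ if $b=\max_kb_{i,k}\to0$, or if all
      $r_k\to0$ in probability while $\rho$ stays bounded away from zero (for instance,
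      with the weights fixed). Hence in either limit $\phi(s^*)\to p_\oracle$, and in a
      regular game \eqref{small} eventually holds.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) By \eqref{runs}, the other players' actions change $\E\Utility_i$ only by a
  constant. So the dominant strategies are the maximisers of one continuous function on
  the compact set $A$, and they exist. The $k$th order contributes
  $a_{i,k}b_{i,k}\,\E[\phi(s+r_k)-\phi(s)\mid k\in S]$ to $\rho G(s)$, so \eqref{runs}
  involves only the listed data.

  (b) A step from $s^*$ towards $x_\oracle$ cannot be profitable. If $s^*>x_\oracle$,
  this means $\E\Utility_i'(s^*)\ge0$, so $0\le p_\oracle-\phi(s^*)\le-G(s^*)$. If
  $s^*<x_\oracle$, then likewise $0\le\phi(s^*)-p_\oracle\le G(s^*)$. Now use
  $|G|\le\eps(\phi)$.

  (c) By (b) and the first inequality in \eqref{small}, no dominant strategy is an
  endpoint of $A$. Each is therefore a zero of $\E\Utility_i'$. The mean value theorem,
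  applied to each summand of $G$, shows that $G$ is $\eps(\phi')$-Lipschitz. By the
  second inequality $\phi-G$ is strictly decreasing, so there is at most one zero.

  (d) Let $L=2\sup_J|f|$, so that $\omega_f(r_k)\le L$. Since
  $\E|S|\le b\sum_ka_{i,k}$ and $\rho\ge(1-b)\sum_ka_{i,k}$, we have
  $\eps(f)\le Lb/(1-b)$ for $b<1$. This settles the first limit. For the second,
  $\omega_f(r)\to0$ as $r\to0$ by uniform continuity of $f$ near $A$. Bounded
  convergence gives $\eps(f)\le\rho^{-1}\sum_k\E\,\omega_f(r_k)\to0$. Finally, in a
  regular game the right sides in \eqref{small} are positive constants.
\end{proof}

This proves Theorem~\ref{intro-main}. The same interval $A$ serves all the finitely
many players. Their dominant strategies form an equilibrium, and the quote
$\phi(s^*_{\alpha(k)})$ in every slot tends to $p_\oracle$ when all players approach
either limit.

\begin{corollary}[{\cite[Corollary 2.18]{Mac}}]
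  If all $b_{i,k}$ vanish, the dominant strategies of player $i$ are exactly the
  actions that quote $p_\oracle$.
\end{corollary}

\begin{proof}
  Here $G=0$, so by \eqref{runs} the expected payoff is $-\rho\,C(s)$ plus a constant.
\end{proof}

\begin{remark}[The lamination equation]
  Collecting the terms in $\phi(s)$ turns $\E\Utility_i'(s)=0$ into
  \[
    \Bigl(\sum_{k=0}^Ka_{i,k}\Bigr)\bigl(\phi(s)-p_\oracle\bigr)
    =\sum_{k=1}^Ka_{i,k}b_{i,k}\bigl(\E[\phi(s+r_k)\mid k\in S]-p_\oracle\bigr).
  \]
  After division by $p_\oracle$ this is equation (14) of \cite{Mac}, except that the
  conditioning there is on $\alpha(k)=i$ alone.
\end{remark}

\subsection{Identically distributed orders and independent lotteries}

The zeta formula of \cite{Mac} can also be read from \eqref{runs}. Let $K\ge1$ and let
each $r_k$ have the law of a variable $r$. Suppose that player $i$ wins each slot with
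probability $w>0$, independently of the other slots and of the orders. Put
$\check w=Kw/(K+1)$. For $\lambda>0$ write
\[
  M=\E e^{-\lambda r},\qquad Z=\frac{1-\check w}{1-\check wM}.
\]

\begin{corollary}[Zeta approximation on a restricted range]\label{zeta}
  In this setting, suppose that
  $|\log(\phi(x)/p_\oracle)+\lambda(x-x_\oracle)|<\eta$ on $U$ and that
  $\check wM\le(1+e^\eta+e^{2\eta})^{-1}$. Then every solution $s^*\in A$ of
  $\E\Utility_i'(s)=0$ satisfies
  \[
    \bigl|\log(\phi(s^*)/p_\oracle)-\log Z\bigr|<\eta .
  \]
\end{corollary}

\begin{proof}
  We have $\E|S|=Kw^2$ and $\rho=(K+1)w-Kw^2$, whose ratio is $\check w/(1-\check w)$.
  So \eqref{runs} gives
  \[
    \frac{\phi(s^*)}{p_\oracle}=\frac{1-\check w}{1-\check wM^*},\qquad
    M^*=\frac{\E\,\phi(s^*+r)}{\phi(s^*)}.
  \]
  Put $z=e^\eta$ and $q=\check wM$. The first hypothesis gives
  $z^{-2}q<\check wM^*<z^2q$. The second says $q(z^3-1)\le z-1$, and it implies both
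  outer inequalities in
  \[
    z^{-1}(1-q)\le1-z^2q<1-\check wM^*<1-z^{-2}q\le z(1-q).
  \]
  Take logarithms.
\end{proof}

In \cite[Theorem 2.23]{Mac} the same conclusion is asserted all the way up to
$\check wM=1$. Some restriction is necessary.

\begin{example}\label{zeta-false}
  Take $\phi(x)=2-x$ on $U=(0.8,1.2)$, with $x_\oracle=1$ and $A=[0.95,1.05]$. The
  linearisation hypothesis holds with $\lambda=1$ and $\eta=0.024$. Let $r=\pm0.1$ with
  equal probabilities, $K=9$ and $w=1$. Then $G=0$, so the dominant quote is exactly
  $p_\oracle$. But $\check w=0.9$ and $M=\cosh0.1\in(1.005,1.006)$. Hence
  $\check wM<1$, while
  \[
    \log Z=-\log\bigl(1-9(M-1)\bigr)>0.045>\eta .
  \]
\end{example}

\section{Generalisations}

We finish by asking which hypotheses can be relaxed.

\subsection{Unbounded orders}\label{unbounded}

When the game is first set up in \cite[\S2.2]{Mac}, the cost $C(s+r)$ is only required
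to have an integrable bound. In that case, delete the condition $C(y)\le B$ from the
definition of $J$ in \S\ref{interpretation}. The function $\phi$ is still bounded on
$J$, because it is positive and non-increasing and $\inf J\in U$. So existence and
convergence hold as before, but $\phi'$ might be unbounded on $J$.

The remaining assertion of \cite[Theorem 2.17]{Mac} survives, provided the action space
is chosen after the player and the parameters, as it is in the proof given there.

\begin{proposition}
  In the game of \S\ref{game}, suppose that $\phi(\ell)>p_\oracle>\phi(u)$. Sufficiently
  near either limit in Theorem~\ref{main}(d), there is a closed interval $A_i\subseteq A$
  containing $x_\oracle$, possibly a single point, in which $\E\Utility_i'(s)=0$ has
  exactly one solution. This solution is dominant among the actions in $A_i$, and its
  price is within $\eps(\phi)$ of $p_\oracle$.
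\end{proposition}

\begin{proof}
  The first inequality in \eqref{small} eventually holds. Then $\E\Utility_i'$, which
  is continuous by bounded convergence, is positive at $\ell$ and negative at $u$. Move
  from $x_\oracle$ in the direction of increasing payoff and stop at the first zero
  $s^*$ of the derivative, which may be $x_\oracle$ itself. Let $A_i$ be the interval
  traversed. The payoff on $A_i$ is largest at $s^*$, and
  $|\phi(s^*)-p_\oracle|=|G(s^*)|\le\eps(\phi)$.
\end{proof}

\subsection{Dependent allocations and flat prices}

The conditional laws in Theorem~\ref{main}(a) cannot be replaced by marginal laws, or
by laws conditioned on $\alpha(k)=i$ alone.

\begin{example}\label{conditioning}
  Take $\phi(x)=2-x$ on $(0,2)$, with $x_\oracle=1$, $A=[\frac12,\frac32]$, $K=1$ and
  $N=2$. Let $r_1=\pm h$ with equal probabilities, where $0<h<\frac12$. Player 1 always
  receives slot 1, so $\rho=1$. If he receives slot 0 exactly when $r_1>0$, then
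  $G=-h/2$ and his dominant quote is $1-h/2$. If he receives it exactly when $r_1<0$,
  the quote is $1+h/2$. The two games have the same weights and the same law of $r_1$,
  and in both $\alpha(1)$ is independent of $r_1$.
\end{example}

The negative slope assumed in \cite{Mac} and in Theorem~\ref{intro-main}(3) cannot be
weakened to strict monotonicity.

\begin{example}
  Take $\phi(x)=1-(x-1)^3$ on $(0,2)$, with $x_\oracle=1$ and $K=N=1$. Let $r_1=\pm h$
  with equal probabilities. By \eqref{runs}, $\E\Utility_1'(1+y)=y(3h^2-y^2)$. However
  small $h>0$ is, $x_\oracle$ solves the first-order condition and is a strict local
  minimum of the payoff. So no interval of positive length containing $x_\oracle$ has a
  unique solution that is also dominant. The dominant quotes still tend to $p_\oracle$
  as $h\to0$, by Theorem~\ref{main}(b) and (d).
\end{example}

\end{document}
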